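# SHARP GAP CONDITIONS FOR W-MAPPINGS WITH WEIGHTS TENDING TO ONE AND FOR HALPERN'S ITERATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_1,T_2,\dots$ run, with repetitions, through a family of firmly nonexpansive mappings with a common fixed point. We ask how often each member must recur if the $W$-mapping with constant weight $\gamma$ is to converge, as $\gamma\uparrow1$, to the projection onto the common fixed point set. Let $g$ be nondecreasing and unbounded, and suppose that, for large $n$, each member is absent from at most $g(n)$ consecutive terms among the first $n$. This forces convergence for all families of a given size exactly when $g(n)=o(n)$ for two mappings, $g(n)=O(\sqrt n)$ for any larger finite number, and $g(n)=o(\sqrt n)$ for a countably infinite family. The same thresholds hold for Halpern's iteration with weights $1/(k+1)$. We give an application to equilibrium problems and variational inequalities.

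**Keywords:** $W$-mapping; firmly nonexpansive mapping; Halpern iteration; equilibrium problem; common fixed point

**2020 AMS Subject Classification:** 47H09, 47H10, 47J25

## 1. Introduction-Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$ and $F(S)$ for the fixed point set of $S$. A mapping $S:C\to C$ is *firmly nonexpansive* if
$$\langle (x-Sx)-(y-Sy),Sx-Sy\rangle\ge0,\qquad x,y\in C.$$
Examples are projections, resolvents of equilibrium bifunctions [7], and $(I+T)/2$ for nonexpansive $T$.

Park [13] studies common solutions of an equilibrium problem, a variational inequality and infinitely many fixed point problems. The infinite family enters through the mappings of Shimoji and Takahashi [14],
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I,\qquad W_n=U_{n,1}.\tag{1.1}$$
If the $T_k$ are nonexpansive with a common fixed point and $0<\gamma_k\le b<1$, then $\lim_nU_{n,k}u$ exists for all $k$ and $u$ [14]. In [13], $W_n$ is one step of an outer viscosity iteration.

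We ask what happens when the bound $b$ moves to $1$. For constant weights $\gamma_k=\gamma$, the limits $u_k=\lim_nU_{n,k}u$ satisfy
$$u_k=(1-\gamma)u+\gamma T_ku_{k+1},\qquad W_\gamma u:=u_1.\tag{1.2}$$
If all $T_k$ equal $T$, Browder's theorem [5] gives $W_\gamma u\to P_{F(T)}u$ as $\gamma\uparrow1$. One may therefore hope that $W_\gamma$ solves the common fixed point problem with no outer iteration. Alongside (1.2) we treat Halpern's iteration [9,18], which reads the same mappings in the opposite order:
$$x_0=u,\qquad x_k=\frac1{k+1}u+\frac k{k+1}T_kx_{k-1}.\tag{1.3}$$

Throughout, $\{S_i\}_{i\in\Lambda}$ is a finite or countable family of firmly nonexpansive self-mappings of $C$, with $|\Lambda|\ge2$ and $\Omega=\bigcap_iF(S_i)\ne\emptyset$. Elements of $\Lambda$ are called *letters*. A *schedule* is a map $\omega:\mathbb N\to\Lambda$, and $T_k=S_{\omega(k)}$. The *gap* $G_i(n)$ is the largest number of consecutive positions in $\{1,\dots,n\}$ at which $\omega\ne i$. The schedule *obeys* $g$ if, for each $i$, we have $G_i(n)\le g(n)$ for all large $n$.

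We prove that a nondecreasing unbounded $g$ guarantees convergence to $P_\Omega u$ exactly in the following cases.

| Number of mappings | Condition on $g$ |
|---|---|
| two | $g(n)=o(n)$ |
| finite, at least three | $g(n)=O(\sqrt n)$ |
| countably infinite | $g(n)=o(\sqrt n)$ |

The closest results known to us for anchored iterations assume a cyclic order, as in Bauschke [2], or bounded gaps, as in Cegielski [6]. Sulaver [15] removes the uniform bound $b$ from (1.1), but keeps the weight at each fixed depth away from $1$ and retains the outer iteration. For products without an anchor, weak convergence was studied by Amemiya and Ando [1], Dye and Reich [8], and Borodin and Kopecká [4]. Tseng [17] treated finite dimension and cycles of growing length.

We use several ideas from these works: the induction of [1], the growth of norms of successive weak limits in [4,8], and the Cauchy–Schwarz estimate behind the orders of [17]. Hundal [10] and Kopecká and Müller [11] move an orbit into new directions with little loss of norm, and our main example does too. The new ingredients are a recurrence argument that reaches the endpoint $O(\sqrt n)$ and a spiral construction showing that three mappings allow nothing more. These three mappings are not claimed to be projections. We do not determine the threshold for three or more projections forming a finite family in infinite dimension.

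We need the following lemmas.

**Lemma 1.1** [3]. *If $S:C\to C$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $Sz=z$.*

For a pair $(x,x^+)\in H\times H$, write $\Pi(x;w)=\langle x-x^+,x^+-w\rangle$. The next lemma is Kirszbraun's theorem applied to $2S-I$.

**Lemma 1.2** [3]. *Suppose that any two members $(x,x^+)$, $(y,y^+)$ of a set of pairs satisfy*
$$\Pi(x;y^+)+\Pi(y;x^+)\ge0.\tag{1.4}$$
*Then some firmly nonexpansive $S:H\to H$ satisfies $Sx=x^+$ for all these pairs.*

**Lemma 1.3** [19]. *If $a_k\ge0$ and $a_k\le(1-b_k)a_{k-1}+o(b_k)$, where $b_k\in(0,1)$ and $\sum b_k=\infty$, then $a_k\to0$.*

**Lemma 1.4.** *If $\Omega$ contains the ray $[0,\infty)f$ and $\langle u,f\rangle=0$, then $\langle W_\gamma u,f\rangle\ge\gamma^k\langle u_{k+1},f\rangle$ for all $k\ge0$.*

Proof. Letting $t\to\infty$ in $\|S_ix-tf\|^2\le\|x-tf\|^2$ gives $\langle S_ix,f\rangle\ge\langle x,f\rangle$. Now iterate (1.2). ∎

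## 2. Main results

**Theorem 2.1.** *Let $u\in C$ and assume one of the following.*

(a) *$G_i(n)=o(\sqrt n)$ for every $i$.*

(b) *$\Lambda$ is finite and $G_i(n)=O(\sqrt n)$ for every $i$.*

(c) *$\Lambda$ is finite and $G_i(n)=o(n)$ for every $i$. In addition, $|\Lambda|=2$, or $\dim H<\infty$, or $C=H$ and all $S_i$ are affine.*

*Then $W_\gamma u\to P_\Omega u$ strongly as $\gamma\uparrow1$, and $x_k\to P_\Omega u$ strongly.*

Proof. Translate so that $P_\Omega u=0$, and put $R=\|u\|$. Then $\langle u,p\rangle\le0$ on $\Omega$, and all $u_k$ and $x_k$ have norm at most $R$.

*Step 1. Chains.* A *chain* is a sequence $z_0,\dots,z_m$ in $C$, of norm at most $R$, with
$$z_j=\beta_ju+(1-\beta_j)S_{i_j}z_{j-1},\qquad 0\le\beta_j\le1.$$
Its *length* is $\sum\|z_j-z_{j-1}\|$. Its *cost* is $\sum\varepsilon_j$, where
$$\varepsilon_j=\beta_j+\|z_{j-1}\|^2-\|S_{i_j}z_{j-1}\|^2.$$
Firm nonexpansiveness and $\|z_j-S_{i_j}z_{j-1}\|\le2R\beta_j$ give
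$$\|z_{j-1}-S_{i_j}z_{j-1}\|\le\sqrt{\varepsilon_j},\qquad\|z_j-z_{j-1}\|\le(1+2R)\sqrt{\varepsilon_j}.\tag{2.1}$$
Since $\|z_j\|^2\le\beta_jR^2+\|S_{i_j}z_{j-1}\|^2$, we also have
$$\sum\varepsilon_j\le R^2+(1+R^2)\sum\beta_j.\tag{2.2}$$
If $S_{i_j}p=p$, expanding $\|S_{i_j}z_{j-1}-p\|^2\le\|z_{j-1}-p\|^2$ gives
$$\langle z_j-z_{j-1},p\rangle\ge-(\tfrac12+2R\|p\|)\varepsilon_j.$$

Call a sequence of chains *null* if its costs tend to $0$. In a null sequence, any weak limit of points just before or just after a step with letter $i$ lies in $F(S_i)$, by (2.1) and Lemma 1.1. If the first and last points converge weakly to $y$ and $y'$, then
$$\langle y'-y,p\rangle\ge0\quad\text{whenever all letters used fix }p.\tag{2.3}$$
In particular,
$$\|y'\|^2\ge\|y\|^2+\|y'-y\|^2\quad\text{whenever all letters used fix }y.\tag{2.4}$$

*Step 2.* Let $\Lambda$ be finite, and consider a null sequence of chains, each using every letter, with weak end limits $y,y'$. Suppose that the lengths are bounded, or that one of the three additional assumptions in (c) holds. We claim that
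$$\|y'\|\ge\|y\|,\quad\text{with equality only if }y\in\Omega.\tag{2.5}$$
We pass to subsequences freely. By (2.4), the claim holds whenever $y\in\Omega$.

Suppose that the lengths are bounded. Parametrize the polygonal paths on $[0,1]$ with a common Lipschitz constant. A subsequence converges weakly at every parameter to a Lipschitz path $y(t)$. Fix $s$. For large $n$, all steps in some fixed neighbourhood of $s$ use letters fixing $y(s)$. Otherwise a single letter not fixing $y(s)$ would occur at parameters tending to $s$, contrary to Step 1. Hence (2.4) gives
$$\|y(t)\|^2\ge\|y(s)\|^2+\|y(t)-y(s)\|^2$$
for all $t>s$ close enough to $s$. By continuity, $\|y(t)\|$ is nondecreasing, and if it is constant then so is $y(t)$. In that case $y\in\Omega$, because every letter occurs.

Suppose that $|\Lambda|=2$. Let $p$ be a weak limit of the points where the letter first changes. Then $p\in\Omega$, and the first letter fixes $y$. Apply (2.4) from $y$ to $p$ and from $p$ to $y'$.

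Suppose that $\dim H<\infty$ and $y\notin\Omega$. Stop each chain just before its first letter not fixing $y$, which we may take to be the same letter $i$. The stopping points converge to some $p\in F(S_i)$. Since convergence is in norm and $\|z_j\|^2\le\|z_{j-1}\|^2+\beta_jR^2$, we have $\|p\|\le\|y\|$. Then (2.4) gives $p=y$, a contradiction.

In the affine case, the translated mappings are linear. We show by induction on $|J|$ that, for a null sequence using exactly the letters of $J$, we have $y=y'\in\bigcap_{i\in J}F(S_i)$. This is trivial for $J=\emptyset$. Let $i$ be the last letter to make its first appearance. Apply the induction hypothesis to the part before that appearance, and Step 1 to the next step. It follows that all letters of $J$ fix $y$. Reading from the other end, they also fix $y'$. Now (2.3) with $p=y-y'$ gives $y=y'$. This proves (2.5).

*Step 3. Recurrence.* Consider chains with $m\to\infty$ steps and bounded $\sum\beta_j$. Suppose that their letters are consecutive terms of $\omega(1),\dots,\omega(2m)$, read in either direction. We claim that
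$$\frac1m\sum_{j=0}^m\max\{\langle u,z_j\rangle,0\}\to0.\tag{2.6}$$

All the points lie in a weakly compact metrizable set $X\subset C$. Let $\mu$ be a subsequential limit of their empirical measures. It suffices to show that $\mu(\Omega)=1$.

In case (a), fix $i$ and put $L=1+G_i(2m)$. In the other cases put $L=1+\max_iG_i(2m)$. Always $L=o(m)$. Consider the empirical measures of
$$(z_j,z_{j+L},E_j),\qquad E_j=\frac mL\sum_{l=j+1}^{j+L}\varepsilon_l,\qquad0\le j\le m-L.$$
Let $\tilde\mu$ be a further subsequential limit on $X\times X\times[0,\infty]$. Its first two marginals both equal $\mu$. By (2.2), the means of $E_j$ are bounded, so its third coordinate is finite almost everywhere.

Each point $(y,y',E)$ in the support of $\tilde\mu$ is a limit of such triples. If $E<\infty$, the corresponding subchains form a null sequence. By (2.1) and the Cauchy–Schwarz inequality, their lengths are at most $(1+2R)L\sqrt{E_j/m}$.

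In case (a), these lengths tend to $0$ and the letter $i$ occurs. So $y\in F(S_i)$. Thus $\mu(F(S_i))=1$ for every $i$, and $\mu(\Omega)=1$.

In cases (b) and (c), (2.5) holds $\tilde\mu$-almost everywhere. The norm is weakly Borel and the two marginals agree, so $\|y'\|=\|y\|$ almost everywhere. Again $\mu(\Omega)=1$, and (2.6) follows.

*Step 4.* We use $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$. From (1.2),
$$\|u_k\|^2\le\gamma\|u_{k+1}\|^2+2(1-\gamma)\langle u,u_k\rangle.$$
Fix $K>0$ and let $m=\lceil K/(1-\gamma)\rceil$. Iterating, and applying (2.6) to $u_{m+1},\dots,u_1$, gives
$$\limsup_{\gamma\uparrow1}\|W_\gamma u\|^2\le e^{-K}R^2.$$
Let $K\to\infty$. Similarly, (1.3) gives
$$(n+1)\|x_n\|^2\le R^2+2\sum_{k=1}^n\langle u,x_k\rangle.$$
Apply (2.6) to the chains $x_m,\dots,x_{2m}$ and sum over dyadic $m$. This yields $x_n\to0$. ∎

**Theorem 2.2.** *Let $g:\mathbb N\to(0,\infty)$ be nondecreasing and unbounded.*

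(a) *For every schedule with $\limsup G_i(n)/n>0$ for some $i$, there are projections in $\mathbb R^2$ with a common fixed point, and a point $u$, such that neither $W_\gamma u$ nor $x_k$ converges to $P_\Omega u$.*

(b) *If $\limsup g(n)/\sqrt n>0$, the same failure occurs for a countably infinite family of projections in $\mathbb R^3$ and a schedule obeying $g$.*

(c) *If $\limsup g(n)/\sqrt n=\infty$, there are three firmly nonexpansive mappings of $\ell^2$ with a common fixed point, a schedule obeying $g$, and a point $u$, such that neither $W_\gamma u$ nor $x_k$ has a weak limit.*

Proof of (a). Let $S_i$ be the projection onto the first axis. Let every other letter be the projection onto $\{(s,t):s\ge t\}$. With $u=(0,1)$ and $f=(1,0)$, we have $\Omega=[0,\infty)f$ and $P_\Omega u=0$. Both schemes stay in the positive quadrant.

For infinitely many $n$, the letter $i$ is absent from at least $cn$ consecutive positions in $[1,n]$. Take $\gamma=1-1/n$ in (1.2). In both schemes the anchor weights $\beta_j$ on these positions are at least $1/(n+1)$. The second projection preserves $s+t$. So after these steps,
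$$s+t\ge1-\prod(1-\beta_j)\ge1-e^{-c/2},\qquad s\ge t-o(1).$$
Thus $s$ stays away from $0$. This settles (1.3), and Lemma 1.4 settles (1.2).

Proof of (b). Let $u,e,f$ be an orthonormal basis, and put $v_\theta=u\cos\theta+e\sin\theta$. The letters are the projections $P_\theta$ onto $\operatorname{span}\{v_\theta,f\}$, for dyadic multiples $\theta$ of $\pi/4$ in $[0,\pi/4]$, and the projection $Q$ onto $\{z:\langle z,f\rangle\ge\langle z,e\rangle\}$. Again $\Omega=[0,\infty)f$ and $P_\Omega u=0$. Both schemes stay in the positive octant.

Enumerate the letters, and start with the schedule that puts the $i$th letter at the odd multiples of $2^{i-1}$. Choose $c>0$ and a rapidly increasing sequence of large $n$ with $g(n)\ge c\sqrt n$. For each such $n$, choose $p$ with $c\sqrt n/16<2^p\le c\sqrt n/8$, and put $\delta=2^{-p}\pi/4$. Form the palindrome
$$w=P_{\pi/4}\,P_{\pi/4-\delta}\cdots P_0\,Q\,P_0\cdots P_{\pi/4-\delta}\,P_{\pi/4}.$$
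Starting at position $n+1$, overwrite the schedule by $Qw\cdots wQ$, with as many copies of $w$ as fit in $(n,2n]$. Every fixed letter eventually belongs to $w$, so the schedule obeys $g$.

Take $\gamma=1-1/n$. In either scheme, the middle $Q$ of each $w$ acts as $P_0$ on the point it receives. So the copies of $w$ give $m\in[n/2,n]$ steps with angles $\theta_j$, consecutive angles differing by at most $\delta$, and weights $\beta_j\ge1/(3n)$. The numbers $b_j=\langle z_{j-1},v_{\theta_j}\rangle\ge0$ satisfy
$$b_{j+1}\ge\tfrac12\beta_j+(1-\beta_j)b_j\cos\delta.$$
Hence
$$b_m\ge\tfrac12(\cos\delta)^m\Big(1-\prod_{j<m}(1-\beta_j)\Big).$$
Since $m\delta^2$ is bounded, $b_m$ stays away from $0$. As $\theta_m=\pi/4$, so does $\langle z_m,e\rangle$. The next letter is $Q$, and $\langle Qz,f\rangle\ge\frac12\langle z,e\rangle$ on the octant. We conclude as in (a). ∎

Part (c) needs two geometric lemmas. From now on all congruences are modulo $3$.

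**Lemma 2.3.** *There are a separable real Hilbert space $V$, vectors $v_j$ $(j\ge0)$, an infinite set $\mathcal M$ of integers $m\equiv2$, and vectors $y_m$ $(m\in\mathcal M)$, all of norm at most $1/10$, with the following properties.*

(i) *$\langle v_0,v_l\rangle>0$ for all $l$, and $y_m\rightharpoonup0$.*

(ii) *$\langle v_{j+1}-v_j,v_l\rangle>0$ if $l\equiv j$ or $l\equiv j+1$.*

(iii) *$\langle y_m-v_{m-1},v_l\rangle>0$ for all $l$. Every edge vector of the path $v_0,\dots,v_{m-1},y_m$ has positive inner product with $y_m$.*

(iv) *For each $m\in\mathcal M$ there are $\lambda_0,\lambda_1,\lambda_2\perp y_m$, with sum $0$, such that $\langle\lambda_j-y_m,v_l\rangle>0$ if $l\equiv j$ or $l\equiv j+1$.*

Proof. Let $\varphi_t\in L^2(\mathbb R)$ be the normalization of $s\mapsto e^{-(s-t)^8}$. Then $\langle\varphi_t,\varphi_{t'}\rangle=\psi(t-t')$, where
$$\psi(t)=\text{const}\cdot\int e^{-P(s,t)}\,ds,\qquad P(s,t)=(s-t/2)^8+(s+t/2)^8.$$
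The polynomial $P$ has nonnegative coefficients in $s^2$ and $t^2$. So $\psi$ is even and positive, and for some constant $c_0$,
$$\psi(t)\le e^{-t^8/128},\qquad0\le-\frac{\psi'(t)}{\psi(t)}\le c_0(t+t^7)\qquad(t\ge0).\tag{2.7}$$
For the last inequality, note that $-\psi'/\psi$ is the mean of $\partial_tP$ for the density proportional to $e^{-P(\cdot,t)}$. This density is $e^{-2s^8}$ times a nonincreasing function of $|s|$, so its even moments are at most those for $t=0$.

Put $r_k=2^{-k}$ for $k\ge1$, and $r_\infty=1/2$. In a separable complex Hilbert space $Z$, choose unit vectors $\xi_k$ $(1\le k\le\infty)$ whose complex inner products, linear in the first variable, are
$$(\xi_k|\xi_{k'})=-\mathrm i\,r_kr_{k'}\qquad(k>k').$$
They exist because the off-diagonal part of this Hermitian matrix has Hilbert–Schmidt norm less than $1$. Regard $Z$ as a real space, and let $\zeta=e^{2\pi\mathrm i/3}$. Then
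$$\langle(\zeta-1)\zeta^j\xi_k,\zeta^l\xi_{k'}\rangle=\tfrac{\sqrt3}2r_kr_{k'}\qquad(k>k',\ \ l\equiv j\text{ or }j+1).\tag{2.8}$$

Put $\sigma_k=e^{-k^2}$ and $\tau_k=(k+1)^{1/3}-k^{1/3}$. Divide the indices $j\ge0$ into consecutive stages $k=1,2,\dots$, with $M_k+1$ indices in stage $k$. Choose the integer $M_k$ so that
$$0\le M_k-\frac{4c_0(k+1)^34^k}{\sigma_k\sigma_{k-1}}<3$$
and the first index of the next stage is $\equiv2$. These first indices form $\mathcal M$.

In stage $k$, let $t_j$ run in equal steps from $k^{1/3}$ to $(k+1)^{1/3}$, and put $p_j=\sigma_k\zeta^j\xi_k$. For $j$ in stage $k$, define
$$\log\frac{\rho_{j+1}}{\rho_j}=\begin{cases}2c_0\tau_k^2/M_k+5\sigma_k^2,&j+1\text{ in stage }k,\\ 5\sigma_k,&j+1\text{ in stage }k+1.\end{cases}$$
We have $\tau_k\le k^{-2/3}$ and $M_k\sigma_k^2=O(k^3(4/e^2)^k)$, so $\rho_j$ is bounded. In $V=L^2(\mathbb R)\otimes(\mathbb R\oplus Z)$, set
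$$v_j=\rho_j\,\varphi_{t_j}\otimes(1,p_j),\qquad y_m=\rho_m\,\varphi_{t_m}\otimes(1,0).$$
A small $\rho_0>0$ gives the norm bound. Moreover,
$$\langle v_j,v_l\rangle=\rho_j\rho_l\,\psi(t_j-t_l)\,(1+\langle p_j,p_l\rangle),\qquad|\langle p_j,p_l\rangle|<\tfrac12.\tag{2.9}$$
This and $t_m\to\infty$ give (i).

For (ii), we examine how the logarithm of (2.9) changes from $j$ to $j+1$. Let $j$ be in stage $k$ and $l$ in stage $k'$.

- Suppose that $j+1$ is in stage $k$ and $k'<k$. By (2.7), $\log\psi$ loses at most $2c_0(k+1)^3/M_k$. By (2.8), the logarithm of the last factor gains more than $\frac124^{-k}\sigma_k\sigma_{k-1}$. The gain exceeds the loss by the choice of $M_k$.
- Suppose that $j+1$ is in stage $k$ and $k'\ge k$. Then $\psi(t-t_l)$ decreases only while $0<t-t_l\le\tau_k$, so $\log\psi$ loses at most $2c_0\tau_k^2/M_k$. The logarithm of the last factor loses at most $4\sigma_k^2$. The gain in $\log\rho_j$ is larger than both losses together.
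- Suppose that $j+1$ begins a new stage. Then $t_{j+1}=t_j$, and the total gain is at least $5\sigma_k-4\sigma_k$.

The last two estimates use no congruence, and they remain valid when $p_l$, or the new vector $p_{j+1}$ in the third case, is replaced by $0$. This also proves (iii).

For (iv), let $\chi(s)=e^{-|s|}$ and
$$\lambda_j=a\,\chi\otimes(0,(\zeta-1)\zeta^j\xi_\infty).$$
If $l\equiv j$ or $j+1$ lies in stage $k$, then (2.8) gives $\langle\lambda_j,v_l\rangle\ge ac\,e^{-k^2-2k}$ for a constant $c>0$. By (2.7), $\langle y_m,v_l\rangle=O(\exp(-k^{8/3}/256))$ for fixed $m$. A sufficiently large $a$ therefore works for all $l$. ∎

**Lemma 2.4.** *Let $\mathcal N$ be a convex weakly open neighbourhood of $0$ in $V$. There are a finite-dimensional space $E$, an integer $N\equiv0$ with $N\ge6$, and unit vectors $a_j=z_j+e_j\in V\oplus E$ $(0\le j\le N)$, with $a_N=a_0$, such that:*

(i) *$z_0=v_0$, $z_{N-1}=0$ and $\|z_j\|\le1/8$. For $j<N$, either $z_j=v_j$ or $z_j\in\mathcal N$.*

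(ii) *$\langle z_{j+1}-z_j,v_l\rangle>0$ if $l\equiv j$ or $l\equiv j+1$.*

(iii) *$\langle a_{j+1}-a_j,a_l\rangle>0$ if $j<i<N$, $i\equiv j$ and $l\in\{i,i+1\}$.*

(iv) *$e_0,\dots,e_{N-1}$ are linearly independent, $e_0$ is orthogonal to the others, and $|\langle a_j,a_l\rangle|\le1/16$ for $j<l<N$.*

Proof. Choose $m\in\mathcal M$ with $y=y_m\in\mathcal N$, and extend $\lambda_j$ periodically. For a large $L\equiv0$, put $N=m+L+1$. Set $z_j=v_j$ for $j<m$, $z_N=v_0$, and
$$z_{m+s}=\Big(1-\frac sL\Big)y+\frac1L\sum_{i=m}^{m+s-1}\lambda_i\qquad(0\le s\le L).$$
The sums are bounded and vanish for $s=L$. Lemma 2.3 gives (i) and (ii).

For $m\le l<N$ and $j<N-1$, Lemma 2.3(iii),(iv) give
$$\langle z_{j+1}-z_j,z_l\rangle>-\eta_j,\qquad\eta_j=\begin{cases}c_1/L,&j<m,\\ 1/(50L),&j\ge m.\end{cases}$$
Here $c_1$ is independent of $L$. The second case uses $\lambda_j\perp y$ and $\|y\|^2\le1/100$.

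For $m\le l<N$, put $X_{0l}=0$. For $j+1<l$, put
$$X_{j+1,l}=\begin{cases}X_{jl}+\eta_j,&l\equiv j\text{ or }j+1,\\ 0,&\text{otherwise.}\end{cases}$$
Extend $X$ to a symmetric $N\times N$ matrix, with all remaining entries zero. The recursion restarts every third step. So all entries are $O(1/L)$, and $X_{jl}\le1/(25L)$ when $m+2\le j<l$. Hence the Hilbert–Schmidt norm of $X$ is at most $1/25+o(1)$ as $L\to\infty$.

Thus $\operatorname{diag}(1-\|z_j\|^2)+X$ is positive definite. Let it be the Gram matrix of $e_0,\dots,e_{N-1}$. Then (iv) holds for large $L$.

In (iii), if $m\le l<N$, the $E$-parts contribute exactly $\eta_j$. If $l<m$ or $l=N$, they contribute zero and (ii) applies; for $l=N$, note that $j\equiv2$. ∎

Proof of Theorem 2.2(c). We work in
$$H=V\oplus E_1\oplus E_2\oplus\cdots\oplus\ell^2,$$
where the finite-dimensional spaces $E_p$ are chosen in rounds $p=1,2,\dots$. Let $f_1,f_2,\dots$ be an orthonormal basis of the last summand. Put $u=2v_0/\|v_0\|^2$ and $R=\|u\|\ge20$.

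Assign to each round one of the schemes (1.2), (1.3) and one vector $f\in\{f_i\}$, so that every combination occurs infinitely often. We suppress the index of the round.

*Step 1. The prescribed motions.* Let $\delta_*$ be the minimum of $1/64$ and all step angles of earlier rounds. Apply Lemma 2.4 to the set $\mathcal N$ of those $z\in V$ with $|\langle d,z\rangle|<\delta_*/4$ for every chord vector $d$ of an earlier round. (Step angles and chord vectors are defined below.)

Since the $e_j$ are independent, for a small $\eta>0$ we can enlarge $E$ to a space $E_p$ containing orthonormal vectors $\nu_0,\dots,\nu_{N-1}$ such that
$$\langle\nu_j,e_j\rangle=\langle\nu_j,e_{j+1}\rangle=\eta\qquad(j\le N-2),$$
and all other products $\langle\nu_j,e_l\rangle$ vanish.

For small $h>0$, put
$$w_h=\frac{a_0-hu}{1-h}.$$
Since $\langle u,a_0\rangle=2$, we have $\|w_h\|=1-h+O(h^2)$. Replace $a_N$ by $w_h/\|w_h\|$, which tends to $a_0$ as $h\to0$. The chord vectors are $d_j=a_{j+1}-a_j$.

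The plane through $a_j,a_{j+1}$ parallel to $\nu_j$ cuts the unit sphere in a circle with centre $\frac12(a_j+a_{j+1})-\langle\nu_j,a_j\rangle\nu_j$. Let $\Gamma_j$ be its arc of points
$$(1-s)a_j+sa_{j+1}+r\nu_j,\qquad0\le s\le1,\quad r\ge0.$$
Its angle $\alpha_j$ is independent of $h$. It lies in $[1,\pi)$ for $j\le N-2$, and $\alpha_{N-1}=\pi$.

If $j<i$ and $i\equiv j$, then $\nu_j\perp\Gamma_i$ and $\nu_i\perp\Gamma_j$. By Lemma 2.4(iii), there is $\kappa>0$, independent of small $h$, with two properties for $j\le N-2$:

- along $\Gamma_j$, the parameter $s$ increases by at least $\kappa$ per unit angle;
- $\langle d_j,w\rangle\ge\kappa$ for $w\in\Gamma_i$, whenever $i>j$ and $i\equiv j$.

Fix an integer $D\ge\max\{10^5,8\pi/\kappa^2\}$. For a large integer $n$, put
$$M=\Big\lfloor\Big(\frac n{2048RD^N}\Big)^{1/2}\Big\rfloor,\qquad\delta_j=\frac{\alpha_j}{MD^j},\qquad\theta_j=1-2\delta_j^2.$$
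The $\delta_j$ are the step angles. Choose the small number $h$ so that $\|w_h\|=\prod_j\theta_j^{MD^j}$. As $n\to\infty$, we have $Mh\to2\sum_j\alpha_j^2D^{-j}\in[2,20)$. So we may assume
$$1/M\le h\le20/M,\qquad\|w_h\|\ge3/4,\qquad\delta_j\le\delta_*^2/16.\tag{2.10}$$
One more condition on $n$ is imposed in Step 3.

Let $Q_j$ be the linear rotation through $\delta_j$ in $\operatorname{span}\{d_j,\nu_j\}$ that advances along $\Gamma_j$ and fixes the orthogonal complement. Starting at $a_0$, apply $\theta_jQ_j$ exactly $MD^j$ times, for $j=0,\dots,N-1$ in turn. This motion ends at $w_h$. Delete its last ten steps. For all rounds, prescribe the following values of $S_0,S_1,S_2$.

(P1) $S_c$ performs the remaining steps along the arcs $\Gamma_j$ with $j\equiv c$.

(P2) Every $S_c$ fixes all rays $[0,\infty)f_i$.

(P3) $S_2$ fixes the segment $[w_h,a_0]$.

(P4) $S_2$ sends $x=\theta_0^Ma_1$ to $x/2+f/8$.

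*Step 2. Verification of (1.4).* A step of type (P1) has the form $x=t\hat x$, $x^+=t\theta\hat x^+$. Here $\hat x,\hat x^+\in\Gamma_j$ and $t,t\theta\in[3/4,1]$, and we drop the index $j$. Let $\Delta s\in(0,\delta]$ be the increase of $s$. Since $\|x-x^+\|\le2\delta$,
$$\Pi(x;w)\ge-4\delta\qquad(\|w\|\le1).\tag{2.11}$$
If $w\perp\nu_j$, then
$$\begin{aligned}\frac{\Pi(x;w)}t&=\langle\hat x-\hat x^+,x^+\rangle+\Delta s\,\langle d_j,w\rangle+2\delta^2\langle\hat x^+,x^+-w\rangle\\&\ge\Delta s\,\langle d_j,w\rangle+\delta^2\big(1-2\langle\hat x^+,w\rangle\big).\end{aligned}\tag{2.12}$$
By Lemma 2.4(i),(iv), points of two different arcs assigned to the same mapping have inner product at most $1/8$. We now check all pairs of prescriptions for a single mapping.

*Two steps on one arc.* Since $\theta_j\le\cos\delta_j$, the linear map $\theta_jQ_j$ is firmly nonexpansive. So (1.4) holds.

*Steps on arcs $j<i$ of one round.* By (2.12), the term of the earlier step is at least $\kappa^2\delta_j/2$. By (2.11), the other term is at least $-4\delta_i\ge-4\pi\delta_j/D$. Their sum is nonnegative.

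*Steps from different rounds.* Let the earlier step be on $\Gamma_j$, with angle $\delta$, and let $w$ be the output of the later step. Only $V$-parts contribute to $\langle d_j,w\rangle$. By Lemma 2.4(i),(ii) and the choice of the later $\mathcal N$, we have $\langle d_j,w\rangle\ge-\delta/4$. So the earlier term is at least $\delta^2/4$ by (2.12). The later term is at least $-\delta^2/4$ by (2.10) and (2.11).

*A step and a fixed point $w$.* Here (1.4) reduces to $\Pi(x;w)\ge0$. For (P2), this is immediate from (2.12). For (P3), the $V$-part of $w$ is a positive multiple of $v_0$, and $j\equiv2$. Unless the step is on the last arc of the round of $w$, we have $\langle d_j,w\rangle\ge0$ and $\langle\hat x^+,w\rangle\le1/8$. So (2.12) again suffices.

On that last arc, $\langle a_{N-1},w\rangle=0$ and $\langle d_{N-1},w\rangle\ge1/2$ for small $h$. The first ten steps have $\langle\hat x^+,w\rangle\le1/8$. Every other undeleted step has
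$$\Delta s\ge\sin(10\delta)\sin(\delta/2)\ge2\delta^2,$$
and $\langle\hat x^+,w\rangle\le1$. In both cases (2.12) is nonnegative.

*The pair in* (P4). Every other prescribed output $w$ of $S_2$ satisfies $\langle a_1,w\rangle\le1/8$ and $\langle f,w\rangle\ge0$. Therefore
$$\Pi(x;w)=\tfrac14\|x\|^2-\tfrac1{64}-\tfrac12\langle x,w\rangle+\tfrac18\langle f,w\rangle\ge\tfrac1{16}.$$
The opposite term is nonnegative, or is at least $-4\delta\ge-1/16$ by (2.11).

Two fixed points satisfy (1.4) trivially. Lemma 1.2 now gives firmly nonexpansive mappings $S_0,S_1,S_2$ on $H$, with $0\in\Omega$.

*Step 3. The schedule.* We describe a block for each round, in the order in which its scheme applies the letters. The block occupies consecutive positions starting at $n+1$. For (1.2), it is written backwards and we take $\gamma=1-1/n$. In either scheme all anchor weights $\beta$ on the block are at most $1/n$.

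A *cycle* consists of the $\ell\le MD^N$ letters of the motion (P1), followed by the longest run of the letter $2$ for which $\prod(1-\beta)\ge1-h$. Fix $b$, depending only on $R$, with $2Re^{-b/2}\le1/64$. The block consists of $\lceil b/h\rceil$ cycles, then $M$ letters $0$, and finally one letter $2$.

We have $\ell\le hn$ and $M+1\le hn$. Let $k$ be $n$ plus the number of letters of the block used so far. In either scheme, a run of the letter $2$ beginning at that moment has at most $2h(k+1)$ terms. So a cycle multiplies $k+1$ by at most $(1+h)(1+2h)$. Hence the block ends before $Kn$, where $K$ depends only on $R$, and each cycle has at most $3Khn$ terms.

Outside the blocks, use the letters $0,1,2$ cyclically, leaving at least three positions between blocks. Every cycle contains all three letters. By (2.10), any interval that meets the present block and omits a letter has length at most $c_p\sqrt n$, where $c_p$ is independent of $n$. We choose $n$ so large that all earlier requirements hold and $c_p\sqrt n\le g(n)$. Since $g$ is nondecreasing and unbounded, the schedule obeys $g$.

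*Step 4. Divergence.* All actual iterates have norm at most $R$. Let $\epsilon$ be the distance of the actual iterate from $a_0$ at the start of a cycle.

Compare the first $\ell$ steps with the prescribed motion. By nonexpansiveness, each step increases the error by at most $2R/n$. The prescribed motion stops within $20\delta_{N-1}$ of $w_h$.

During the run of the letter $2$, compare with the anchored orbit starting at $w_h$. By (P3), that orbit stays on $[w_h,a_0]$ and ends within $2R/n$ of $a_0$. Over the run, errors are multiplied by at most $1-h+1/n\le1-h/2$. Thus the error at the start of the next cycle is at most
$$\Big(1-\frac h2\Big)\epsilon+\frac{2R(\ell+1)}n+20\delta_{N-1}\le\Big(1-\frac h2\Big)\epsilon+\frac h{256}.$$
After all cycles, the error is at most $2Re^{-b/2}+1/128<1/32$.

The last $M+1$ steps add at most $2R(M+1)/n\le1/32$. Their prescribed endpoint is $\theta_0^Ma_1/2+f/8$. So the actual endpoint $z$ satisfies $\langle z,f\rangle\ge1/16$.

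For (1.3), $z$ is one of the $x_k$. For (1.2), $z=u_{n+1}$, and Lemma 1.4 gives $\langle W_\gamma u,f\rangle\ge\gamma^n/16\ge1/64$. Every $f_i$ occurs in infinitely many rounds for each scheme. A weak limit $w$ of either scheme would therefore satisfy $\langle w,f_i\rangle\ge1/64$ for all $i$, which is impossible. ∎

**Corollary 2.5.** *Fix $\Lambda$ and a nondecreasing unbounded $g$. We have $W_\gamma u\to P_\Omega u$ for all $H$, $C$, $\{S_i\}_{i\in\Lambda}$, $u$ and all schedules obeying $g$ if and only if*
$$g(n)=\begin{cases}o(n),&|\Lambda|=2,\\ O(\sqrt n),&3\le|\Lambda|<\infty,\\ o(\sqrt n),&|\Lambda|=\infty.\end{cases}$$
*The same criterion holds for (1.3), and for weak convergence in place of strong convergence.*

Proof. Sufficiency is Theorem 2.1. For necessity, Theorem 2.2 covers $|\Lambda|=3$ and $|\Lambda|=\infty$.

If $3<|\Lambda|<\infty$, apply Theorem 2.2(c) to $g/(2|\Lambda|)$. Make $|\Lambda|-2$ copies of $S_2$ and distribute its occurrences cyclically among them.

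If $|\Lambda|=2$ and $g(n)\ge cn$ infinitely often, alternate the letters, except for constant runs on $(n,n+cn/2]$ at a sparse sequence of such $n$. Then apply Theorem 2.2(a). ∎

Finally, we return to the problem of [13]. Let $\Phi:C\times C\to\mathbb R$ satisfy conditions (A1)–(A4) of [13], and put
$$EP(\Phi)=\{x\in C:\Phi(x,y)\ge0\text{ for all }y\in C\}.$$
For $r>0$, its resolvent $J_r:H\to C$ is firmly nonexpansive, with fixed point set $EP(\Phi)$ [7]. Let $B:C\to H$ be such that $I-sB$ is nonexpansive for some $s>0$. This includes the relaxed cocoercive mappings of [13] with an admissible positive step. The solution set $VI(C,B)$ of the variational inequality is $F(P_C(I-sB))$.

**Corollary 2.6.** *Let $R_i:C\to H$ $(i\ge1)$ be nonexpansive, and suppose that*
$$\Omega=EP(\Phi)\cap VI(C,B)\cap\bigcap_iF(R_i)\ne\emptyset.$$
*Let $T_k$ run through the mappings*
$$J_r,\qquad\tfrac12\big(I+P_C(I-sB)P_C\big),\qquad\tfrac12(I+R_iP_C)\quad(i\ge1),$$
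*each with gaps $o(\sqrt n)$. Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $\phi:H\to H$ be $\alpha$-Lipschitz with $\alpha<\bar\gamma$. Then, for any $y_0\in H$, the sequence*
$$y_k=\frac{\phi(y_{k-1})}{k+1}+\Big(I-\frac A{k+1}\Big)T_ky_{k-1}$$
*converges strongly to the unique $q\in\Omega$ satisfying $\langle\phi(q)-Aq,p-q\rangle\le0$ for all $p\in\Omega$.*

Proof. The listed mappings are firmly nonexpansive on $H$, and their common fixed point set is $\Omega$. The point $q$ exists and is unique because $A-\phi$ is Lipschitz and strongly monotone.

We compare with a Halpern sequence, following Suzuki [16]. Put $u=q+\phi(q)-Aq$, so that $P_\Omega u=q$. By Theorem 2.1, the sequence (1.3) tends to $q$. Hence $T_kx_{k-1}\to q$ and
$$\phi(x_{k-1})+(I-A)T_kx_{k-1}-u\to0.$$
For large $k$, we have $\|I-A/(k+1)\|\le1-\bar\gamma/(k+1)$ [12]. Therefore
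$$\|y_k-x_k\|\le\Big(1-\frac{\bar\gamma-\alpha}{k+1}\Big)\|y_{k-1}-x_{k-1}\|+o(1/k).$$
Lemma 1.3 completes the proof. ∎

This algorithm evaluates one member of the family per step, whereas the $n$th step of [13] evaluates $W_n$, which requires $n$ members.

**Conflict of Interests**

None is declared.
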